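# Learning a Game from a Best-Responding Opponent at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION

An opponent who expects the future to resemble the past will best respond to the frequencies of our earlier actions. Their choices reveal the payoffs, even if we never see a payoff ourselves. Experiments on such an opponent are expensive, however, because every large change of their belief multiplies the length of the history.

Blum and Dutz [4] showed how to beat this opponent in symmetric zero-sum games with payoffs in $\{-1,0,1\}$. Sriraman and Agrawal [9] allowed real payoffs and asked for the $n\times n$ game matrix itself, up to error $\delta$. They steer the opponent to one boundary point for each pair of actions and solve a linear system with condition number $\kappa$. They state two bounds: (1) $O(n^{n^2})$ rounds when the opponent remembers everything, with the dependence on $\kappa$ and $\delta$ suppressed, and (2) $\tilde O(n^3\kappa^2/\delta^2)$ rounds when the opponent remembers the last $W=\Theta(\kappa/\delta)$ actions.

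Closely related work concerns Stackelberg games. Brown, Schneider and Vodrahalli [5] simulate best-response queries against a learning opponent at a cost exponential in the number of queries, and prove an exponential lower bound for finding a Stackelberg strategy. Ananthakrishnan, Dagan and Yang [2] use the low cost of small changes of belief to find local Stackelberg equilibria. Neither paper recovers the matrix, and simulating even one query per entry leaves an exponent of order $n^2$.

We improve both bounds of [9] and prove corresponding lower bounds. Here $\gamma$ is the margin of the best responses to pure actions.

1. **Full history.** We recover the matrix in $(2/\gamma)^{O(n)}\kappa^{n/3+O(\log n)}/\delta$ rounds. For fixed $\gamma\le 1/5$ and $\kappa\ge 2000$, the optimal number of rounds is $2^{\Theta(n)}/\delta$.
2. **The exponent of $\kappa$.** With another tuning, $(n/\gamma)^{O(n)}\kappa^{n/3+3}/\delta$ rounds suffice. For small $\delta$, every algorithm needs $(\kappa/1000)^{n/3-2}/(5n^2\delta)$ rounds. The optimal exponent is therefore $n/3$, up to an additive constant.
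3. **Recency bias.** Once $W\ge (n/\gamma)^{O(1)}\kappa/\delta$, we need only $O(nW)$ rounds. For small $\delta$ this is optimal up to a constant factor, unless $W$ exceeds $\kappa/\delta$ by a factor exponential in $n$.

The following example shows where $n/3$ comes from.

**Example 1.1.** *Take several copies of rock-paper-scissors and one outside action. Copy $b$ has an unknown stake $\lambda_b$. Against a belief $p$, playing paper in copy $b$ earns*
$$\lambda_b\big(p(\mathrm{rock}_b)-p(\mathrm{scissors}_b)-0.49\big)$$
*more than the outside action, and similarly for rock and scissors. The opponent compares two stakes only when each of the two copies contains an action of weight above $0.49$. Before a different pair can be compared, one of these weights must fall below $0.02$, so the history must grow more than 24-fold. Relating all the stakes takes about $n/3$ comparisons.*

## 2 PROBLEM SETUP

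### 2.1 Common Framework

We use the best-responding model of [9].

1. There are $n\ge3$ actions. The simplex of beliefs is $\Delta$, with vertices $e_1,\dots,e_n$.
2. For a matrix or row vector $X$, $\|X\|$ is its largest absolute entry. Row $i$ of a matrix is $X_i$. Distances between beliefs are in $\ell_1$.
3. The unknown matrix $M$ is skew-symmetric. Its scale cannot be observed, so we set $\|M\|=1$.
4. In each round the opponent holds a belief $p$ and plays an action $i$ maximizing $M_ip$, with arbitrary tie-breaking. We call $i$ the *reply* to $p$. The player moves simultaneously and observes only the reply.
5. Given $\delta\in(0,1]$, the player must output $\hat M$ with $\|\hat M-M\|\le\delta$.

### 2.2 Key Differences

The two opponents differ in the belief they hold after $t\ge1$ rounds.

- *Full history:* the empirical distribution of all $t$ of the player's actions.
- *Recency bias:* the empirical distribution of the last $\min(t,W)$ of them, where $W$ is known.

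### 2.3 Assumptions

The proofs of Theorems 4.2 and 4.6 in [9] require each action to be the strict best response to some pure action. Their recovery step requires a finite condition number. We use quantitative forms of these two assumptions, with $\gamma\in(0,1]$ and $\kappa\ge1$ known to the player.

For a matrix $N$, let $\operatorname{mar}_N(i,p)=\min_{h\ne i}(N_i-N_h)p$. This is concave in $p$. If $\|N\|\le1$, it is 2-Lipschitz and takes values in $[-2,2]$ on $\Delta$.

**Assumption 2.1 (Margin).** There is an unknown permutation $\pi$ with $\operatorname{mar}_M(\pi(v),e_v)\ge\gamma$ for every $v$. We write $\sigma=\pi^{-1}$.

For $R\subseteq\Delta$, define the seminorm
$$|X|_{N,R}=\sup\{|(X_i-X_j)p| : p\in R,\ i\text{ and }j\text{ are both best responses to }p\text{ under }N\}.$$
We abbreviate $|X|_M=|X|_{M,\Delta}$. It measures how far $X$ is from satisfying the boundary equations of $M$.

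**Assumption 2.2 (Conditioning).** Every skew-symmetric $X$ satisfies $\min_{\lambda\in\mathbb R}\|X-\lambda M\|\le\kappa|X|_M$.

If the normalized system of [9] has a left inverse $S$ for some choice of boundary points, then Assumption 2.2 holds with $\kappa=\|S\|_{\infty\to\infty}$. To see this, apply the system to $X-(X_{12}/M_{12})M$. We do not need every pair of actions to have a boundary point.

Some such assumption is necessary, since best responses need not determine a game [1, 7]. If $0.49$ is replaced by $0.6$ in Example 1.1, the stakes never affect the best responses.

## 3 LEARNING THE PAYOFF MATRIX

The algorithm has two stages. The first uses $O(n)$ moves, each with a cost factor independent of $\kappa$, and leaves only about $n/3$ unknowns. The second spends roughly one expensive move on each remaining unknown. The algorithms and proofs are in the Appendix.

Fix a tuning parameter $L\ge34$ and set
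$$B=\frac{100n}{\gamma},\quad \alpha=\frac{\gamma}{20},\quad \mu=\frac{\gamma}{64\kappa},\quad \varepsilon=\frac{\delta}{\kappa B^6},\quad \xi=\varepsilon B^{-L},\quad H=\lceil B/\xi\rceil .$$

### 3.1 Steering

Best responses are invariant under scaling, so we may describe beliefs by unnormalized vectors.

**Definition 3.1 (Route).** A route consists of a segment
$$y(s)=b+(1-s)e_k+se_l,\qquad s\in[0,1],$$
with closed polygonal detours inserted at up to $n-1$ of its points. We require $k\neq l$, $b\ge\alpha(e_k+e_l)+(\alpha/n)\mathbf 1$ and $\|b\|_1\le\gamma/4$. Together the detours have at most $3n^2$ pieces and length at most $B^{-4}$.

The player *traces* the route if a stretch of consecutive beliefs is matched monotonically with the whole route, so that each belief is within $\xi$ of $y/\|y\|_1$ for every point $y$ matched to it.

**Lemma 3.2 (Steering).** *Suppose at least $H$ rounds have been played, and $W\ge H$ under recency bias. Then consecutive beliefs differ by at most $\xi$. From the current belief $x$, the player can make each of the following moves and observe all its replies.*

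1. *Push $v$: play $v$ until the reply is guaranteed to be $\pi(v)$.*
2. *Probe $p\in\Delta$, where $p\ge\mu x$: observe the reply to a belief within $\xi$ of $p$, then choose an action $v$ and push it. From that belief onward, all beliefs of the move are within $\xi$ of the segment $[p,e_v]$.*
3. *Trace a given route with $x\le(42/\gamma)y(0)$.*

*With full history, these moves multiply the number of rounds played by $O(1/\gamma)$, $O(\kappa/\gamma^2)$ and $O(1/\gamma^2)$, respectively. Under recency bias, each takes $O(W)$ rounds.*

Pushing every action reveals $\pi$, as in [4]. Let $\mathcal G$ be the polytope of skew-symmetric $N$ with $\|N\|\le1$ and $\operatorname{mar}_N(\pi(v),e_v)\ge\gamma$ for all $v$. Let $K\subseteq\mathcal G$ consist of the matrices under which every reply so far was a best response. The polytope $K$ shrinks over time and always contains $M$.

### 3.2 Boundary Points

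For a pair $g=(i,j)$ of distinct actions, write
$$u_g=e_i-e_j,\qquad X_g=X_i-X_j,\qquad \lambda_g(X)=\frac{X_g(e_{\sigma(i)}-e_{\sigma(j)})}{M_g(e_{\sigma(i)}-e_{\sigma(j)})}.$$
The denominator is at least $2\gamma$. Call $g$ *resolved* if
$$\|N_g-\lambda_g(N)M_g\|\le B^8\xi\quad\text{for all }N\in K.$$
Thus a resolved row difference is known up to scale.

Finding a separating hyperplane from nearby boundary points is a standard technique [2, 6]. The additional observation here is that skew symmetry links the scales of different pairs. Algorithm 1, Sweep$(k,l)$, exploits this by travelling along a random line parallel to $e_l-e_k$.

**Lemma 3.3 (Sweep).** *Sweep$(k,l)$ traces two routes and returns a simple path of actions from $\pi(k)$ to $\pi(l)$. Conditionally on the past, the following hold with probability at least $1-1/(200n)$ for all edges $g$ of the path.*

1. *The pair $g$ is resolved.*
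2. *If $f=(k,l)$ is resolved, then $|\lambda_g(N)-\lambda_f(N)|\le B^{14}\xi$ for all $N\in K$.*

One unknown scale can therefore be carried around a whole cycle of $\pi$. Algorithm 2 does this while building a spanning tree of resolved pairs. Let $c$ be the number of cycles of $\pi$, and put
$$d^*=\min\{n/3+2,\ c-1+\log_2n\}.$$

**Lemma 3.4 (Few Unknowns Remain).** *Algorithm 2 uses fewer than $2n$ sweeps. With probability at least $0.99$, there is then a linear space $V$ of matrices, of dimension $d\le\min\{d^*,n-1\}$, such that every $N\in K$ is within $B^{16}\xi$ of $V$.*

### 3.3 Matrix Recovery

From belief $x$, a probe can reach any point of $R=\mu x+(1-\mu)\Delta$. The next lemma shows that this region is informative enough for every accuracy $\delta$. This is why the factor $1/\delta$ is paid only once.

**Lemma 3.5 (Reachable Boundary Points).** *Every skew-symmetric $X$ satisfies $|X|_M\le2n|X|_{M,R}$.*

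We probe where two candidate matrices confidently predict different replies. For $N,N'\in\mathcal G$, define
$$D_R(N,N')=\max_{p\in R,\ i\ne j}\ \min\{\operatorname{mar}_N(i,p),\ \operatorname{mar}_{N'}(j,p),\ \gamma/2\}.$$
This quantity is symmetric in $N,N'$ and can be computed by linear programming.

**Lemma 3.6 (Disagreement).** *For $N,N'\in\mathcal G$,*
$$\frac{\gamma^2}{128}|N'|_{N,R}\le D_R(N,N')\le|N'|_{N,R}.$$

**Lemma 3.7 (Recovery).** *Whenever Algorithm 3 stops, its output satisfies $\|\hat M-M\|\le\delta$. On the event of Lemma 3.4, it stops after at most $d(1+14/L)$ probes.*

### 3.4 Complete Algorithm and Complexity

**Theorem 3.8 (Full History).** *Under Assumptions 2.1 and 2.2, Algorithm 3 learns $M$ to error $\delta$ with probability at least $0.99$ within*
$$\frac{(2/\gamma)^{O(n)}\,\kappa^{d^*+O(\log n)}}{\delta}\qquad\text{or}\qquad\frac{(n/\gamma)^{O(n)}\,\kappa^{d^*+1}}{\delta}$$
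*rounds, for $L=34+\lceil n/\log n\rceil$ or $L=14n$, respectively. Here $d^*\le n/3+2$, and all implied constants are absolute.*

Each decision requires only polynomially many linear programs, of size polynomial in $n$ and the number of rounds played.

### 3.5 Complexity with Recency Bias

**Theorem 3.9 (Recency Bias).** *Under Assumptions 2.1 and 2.2, if $W\ge B^{41}\kappa/\delta$, then Algorithm 3 with $L=34$ learns $M$ to error $\delta$ with probability at least $0.99$ within $O(nW)$ rounds. The implied constant is absolute.*

At the smallest permitted window, the total is linear in $\kappa/\delta$, with no logarithmic factors.

## 4 LOWER BOUNDS

### 4.1 A Family of Hard Games

We now formalize Example 1.1. Let $n\ge10$ and $\kappa\ge2000$, and put
$$m=\lfloor(n-1)/3\rfloor,\qquad \eta=200/\kappa,\qquad \theta=1/2-\eta .$$
Label the actions $0,\dots,n-1$, and split the nonzero ones into $m$ consecutive blocks of size at least 3. Let $\pi$ fix $0$ and act as one cycle on each block. Define $P$ by $P_{\pi(v),v}=1$ and $P_{v,\pi(v)}=-1$ for $v\ne0$, with all other entries zero.

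Give block $b$ a stake $\lambda_b\in[1/2,1]$, with $\lambda_1=1$. Write $\lambda(i)$ for the stake of the block containing $i$, and set $\lambda(0)=0$. Define
$$M^\lambda_{ij}=\lambda(i)P_{ij}+\theta\big(\lambda(j)-\lambda(i)\big).$$
This matrix is skew-symmetric and has norm 1.

**Lemma 4.1.** *Every $M^\lambda$ satisfies Assumption 2.1 with $\gamma=1/5$, and Assumption 2.2 with the given $\kappa$.*

### 4.2 Analysis

As in the lower bound of [5], informative beliefs are concentrated on few actions, which forces the history to grow geometrically. Our family also ties the growth rate to $\kappa$ and forces a separate factor $1/\delta$.

**Theorem 4.2.** *Let the opponent break ties by lowest index. Suppose a randomized player learns every $M^\lambda$ to error $\delta$ within $T$ rounds with probability at least $1/2$.*

1. *With full history and $\delta\le1/(25n^2)$, we have $T\ge(\kappa/1000)^{n/3-2}/(5n^2\delta)$.*
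2. *With full history and any $\delta<1/4$, we have $T\ge(\kappa/1000)^{n/6-3}$.*
3. *With recency bias and $\delta\le1/(25n^2)$, we have $W\ge\kappa/(5000n^2\delta)$. If also $W\le2^{n/6}\kappa/\delta$, then $T\ge(n/30-O(\log n))W$.*

When $\delta>1/(25n^2)$, the factor $1/\delta$ is polynomial in $n$. Parts 1 and 2, together with Theorem 3.8, therefore give the rate $2^{\Theta(n)}/\delta$ for fixed $\gamma\le1/5$ and $\kappa\ge2000$, uniformly over $\delta<1/4$.

## 5 DISCUSSION

Although the matrix has order $n^2$ entries, $O(n)$ large changes of belief suffice to learn it. The number of changes that cost a factor $\kappa$ is bounded in terms of the cycles of the best-response permutation. Skew symmetry allows only about $n/3$ cycles.

### 5.1 Short Windows

Theorem 3.9 needs a window larger than that of [9] by a factor polynomial in $n/\gamma$. Their search presupposes that each pair $(i,j)$ has a boundary point on the edge $[e_{\sigma(i)},e_{\sigma(j)}]$. Under that extra hypothesis, short windows are easy to handle.

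By concavity of the margins, $i$ is the only reply on one side of the boundary point and $j$ is the only reply on the other. Playing $\sigma(i)$ for $W$ rounds and then $\sigma(j)$ for $W+1$ rounds locates the point within $2/W$. With their $\kappa$ and $W=\Theta(\kappa/\delta)$, this supplies the input to their recovery step in $O(n^2\kappa/\delta)$ rounds.

### 5.2 Limitations and Potential Improvements

1. We have not determined the optimal dependence on $\gamma$ or the base of the exponential for fixed $\kappa$. The exponent 41 is not optimized.
2. The lower bound with exponent $n/3$ is proved for $\delta\le1/(25n^2)$. For constant $\delta$ we obtain $n/6$.
3. The analysis uses exact best responses. It does not cover the randomizing opponent of [9].

## 6 APPENDIX

### 6.1 Algorithms from Section 3

Put $\rho=B^{-5}$ and $\tau=B^{-6}$.

**Algorithm 1.** Sweep$(k,l)$

1. Let $x$ be the current belief. Draw $z$ uniformly from $[\alpha/n,2\alpha/n]^n$ and set
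$$y(s)=z+\alpha(x+e_k+e_l)+(1-s)e_k+se_l .$$
2. Trace this segment. The changes of reply form a walk on the actions. Erase its loops to obtain a simple path.
3. For each edge $g=(i,j)$ of the path, choose a point $y_g$ of the segment matched to a belief just before a change from $i$ to $j$.
4. Trace the segment again, with a detour at each $y_g$. For every $a\in\{0,\frac\gamma4e_1,\dots,\frac\gamma4e_n\}$, the detour traverses the *test segment*
$$\text{from}\quad y_g+\tau(a+e_{\sigma(i)})\quad\text{to}\quad y_g+\tau(a+e_{\sigma(j)}).$$
Straight pieces join the test segments into a loop based at $y_g$.
5. Return the path.

**Algorithm 2.** BuildTree

Start with the edgeless forest $F$ on the actions. While $F$ is disconnected:

1. Let $Q$ be the component of action 1, and choose $j\notin Q$. Run Sweep$(\sigma(1),\sigma(j))$. Add to $F$ the first edge of the returned path that leaves $Q$. Call it a *seed* and give it a new color.
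2. While $F$ has an unprocessed edge $f=(k,l)$, run Sweep$(k,l)$ and mark $f$ processed. Add the edges of the returned path one at a time, skipping those that would create a cycle. Give the added edges the color of $f$.

For the last stage we use a result of Awerbuch and Kleinberg [3]. Given a linear optimization oracle for a compact set spanning $\mathbb R^r$, polynomially many calls suffice to find $r$ points of the set such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. We call these points a *spanner* and apply the result to $K$ in its linear span.

**Algorithm 3.** LearnMatrix

1. Play arbitrarily for $H$ rounds. Push each action to learn $\pi$. Run BuildTree.
2. Let $x$ be the current belief and $R=\mu x+(1-\mu)\Delta$. Compute a spanner of $K$. Let $D$ be the largest value of $D_R(N,N')$ over its members, attained at $(N,N',p,i,j)$.
3. If $D\le\varepsilon$, output $N/\|N\|$.
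4. Otherwise probe $p$. The first reply differs from $i$ or from $j$. Exchange $(N,i)$ with $(N',j)$ if necessary so that it differs from $i$. Complete the probe by pushing $\sigma(i)$, and return to step 2.

### 6.2 Proofs from Section 3

#### 6.2.1 Proof of Lemma 3.2

*Proof.* One round changes the belief by at most $2/H\le\xi$. Whenever we need the reply to the current belief before continuing, we play one arbitrary extra round.

*Full history.* Suppose $t$ rounds have been played. To push $v$, play it until the old history has weight at most $\gamma/4$. The margin of $\pi(v)$ is then at least $(1-\gamma/4)\gamma-\gamma/2>0$.

To probe $p$, raise the counts from $tx$ to $\lceil tp/\mu\rceil$, observe the reply, and push $v$. From these counts onward, the beliefs stay within $(2n+2)/t\le\xi$ of $[p,e_v]$. The cost factor is $O(1/(\mu\gamma))$.

To trace a route $y$, consider the curve $\chi=uy$, where the scalar $u$ starts at $42t/\gamma$ and satisfies
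$$u'/u=\max\{0,\ \max_v(-y_v'/y_v)\}.$$
This curve starts above $tx$ and is nondecreasing in every coordinate. Play so that the counts follow $\lceil\chi\rceil$, making simultaneous increments one at a time. The counts stay between $\chi$ and $\chi+\mathbf 1$, so the error in the belief is at most $2n/t\le\xi$.

On the main segment only $y_k$ decreases. It falls by 1 and ends at a value of at least $\alpha$, so $u$ grows by a factor of at most $1+1/\alpha$. On the detours all coordinates are at least $\alpha/n-B^{-4}\ge4/B$, so $u$ grows by a factor of at most $\exp(B^{-3})$. The total cost factor is $O(1/\gamma^2)$.

*Recency bias.* Given $a\in\mathbb Z_{\ge0}^n$, list $a_v$ copies of each symbol $v$ by sorting the fractions $j/a_v$ for $1\le j\le a_v$. Call this the balanced order. A prefix ending at fraction $\beta$ contains between $\beta a_v-1$ and $\beta a_v$ copies of $v$. Hence the counts in any prefix or suffix of length $h$ are within $2n$ of $ha/\|a\|_1$.

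A push plays $v$ for $W$ rounds. A probe first fills the window with a rounding of $Wp$ in balanced order. The bound on suffixes then keeps the beliefs within $(3n+2)/W\le\xi$ of $[p,e_v]$.

To trace a route, normalize it, multiply it by $W$, and round its vertices to integer vectors of sum $W$, changing each coordinate by less than 1. On each piece, list the required removals and additions in balanced order and pair them. This gives a sequence of exchanges that follows the normalized route within $6n/W\le\xi$.

The normalized detours have total length at most $3B^{-4}$. So the initial value of each normalized coordinate exceeds its total decrease along the route by at least
$$\tfrac45\,\alpha/n-3B^{-4}\ge3/B.$$
Rounding changes the corresponding count by at most $9n^2\le3W/B$. Thus no symbol is removed more often than it occurs initially.

Fill the window with the initial counts, playing first the symbols to be removed, in their order of removal. Then play the additions. Each round performs the intended exchange, and there are at most $W$ exchanges. □

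We will use the following consequence. If the reply changes between $i$ and $j$ at two consecutive beliefs, and $q$ is either belief, then from that time on
$$|(N_i-N_j)q|\le2\xi\quad\text{for all }N\in K.\tag{1}$$
If a route point $y$ is matched to $q$, then $\|y\|_1\le2$, and so $|(N_i-N_j)y|\le8\xi$.

#### 6.2.2 Proof of Lemma 3.3

*Proof.* Write $f=(k,l)$. The vector $b=z+\alpha(x+e_k+e_l)$ has mass at most $5\alpha=\gamma/4$. Each detour has $2n+3$ pieces of length at most $3\tau$. Hence both curves are routes.

The first can be traced because $x\le y(0)/\alpha$. Afterwards the belief is coordinatewise at most
$$y(1)+2\xi\mathbf 1\le2y(1)\le(42/\gamma)y(0),$$
so the second can be traced too. At $y(0)$ and $y(1)$ the actions $\pi(k)$ and $\pi(l)$, respectively, have margin at least $\gamma/2$. They are therefore the endpoints of the path.

*The good event.* We claim that, with the stated probability, all distinct $i,j,h$ satisfy
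$$|(M_i-M_j)y(0)|>\rho,\tag{2}$$
$$\max\{|(M_i-M_j)y(s)|,\ |(M_i-M_h)y(s)|\}>\rho\quad\text{for all }s\in[0,1].\tag{3}$$
If a fixed row vector $w$ has $\|w\|\ge\gamma$, then $wz$ has density at most $n/(\alpha\gamma)$. Therefore
$$\Pr(|wy(0)|\le2\rho)\le80n\rho/\gamma^2.$$
For (2), take $w=M_i-M_j$.

For (3), choose $w=\beta(M_i-M_j)+\beta'(M_i-M_h)$ with $\max(|\beta|,|\beta'|)=1$ and $wu_f=0$. Then $wy(s)$ is constant, so failure of (3) implies $|wy(0)|\le2\rho$. The coefficients of the three rows in $w$ sum to zero. The largest in absolute value, say that of $M_v$, has absolute value at least 1, and the other two are zero or of the opposite sign. Assumption 2.1 gives $|we_{\sigma(v)}|\ge\gamma$, so the density bound applies.

There are at most $n^3$ events, and $80n^4\rho/\gamma^2\le1/(200n)$. This proves the claim. Assume (2) and (3) from now on.

*Part 1.* Let $g=(i,j)$ be a path edge. By (1), $|N_gy_g|\le8\xi$ for all $N\in K$, including $M$. Action $i$ is within $4\xi$ of optimal at $y_g$, so (3) gives $(M_i-M_h)y_g>\rho$ for every $h\notin\{i,j\}$.

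The detour changes payoff differences by at most $3\tau$, so all its replies are $i$ or $j$. The function $y\mapsto M_gy$ is at least $\tau\gamma/2-8\xi$ at the start of each test segment, and at most the negative of this at the end. Hence the reply changes from $i$ to $j$ on each test segment.

Apply (1) at that change and subtract the bound at $y_g$. For every offset $a$ we obtain $\beta_a\in[0,1]$ with
$$\big|N_g\big(a+(1-\beta_a)e_{\sigma(i)}+\beta_ae_{\sigma(j)}\big)\big|\le16\xi/\tau\quad\text{for all }N\in K.$$
Let $w=N_g-\lambda_g(N)M_g$. We have $|\lambda_g(N)|\le2/\gamma$ and $we_{\sigma(i)}=we_{\sigma(j)}$. Applying the last display to $N$ and to $M$ gives
$$|wa+we_{\sigma(i)}|\le48\xi/(\tau\gamma).$$
Comparing $a=0$ with $a=\frac\gamma4e_v$ yields $\|w\|\le384\xi/(\tau\gamma^2)\le B^8\xi$.

*Part 2.* Put $\omega=u_g^{\top}Mu_f$. Since $M_gy(s)=M_gy(0)-s\omega$ and $|M_gy_g|\le8\xi$, condition (2) gives $|\omega|\ge\rho/2$.

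Because $g$ is resolved, $u_g^\top Nu_f$ is within $2B^8\xi$ of $\lambda_g(N)\omega$. By skew symmetry the same number equals $-N_fu_g$, and $\omega=-M_fu_g$. Because $f$ is resolved, it is also within $2B^8\xi$ of $\lambda_f(N)\omega$. Thus
$$|\lambda_g(N)-\lambda_f(N)|\le8B^8\xi/\rho\le B^{14}\xi.\qquad\square$$

#### 6.2.3 Proof of Lemma 3.4

*Proof.* There is one sweep for each seed and one for each of the $n-1$ tree edges. With probability at least $0.99$, all of them satisfy Lemma 3.3. Let $d\le n-1$ be the number of seeds.

*Counting seeds.* Before each seed is chosen, and at termination, every edge of $F$ has been processed. So whenever $k$ and $l$ are connected, $\pi(k)$ and $\pi(l)$ are connected. Since $\pi$ has finite order, it permutes the components. In particular,
$$\{t\in\mathbb Z:\pi^t(1)\in Q\}=\{t\in\mathbb Z:\pi^t(Q)=Q\}=h\mathbb Z$$
for some positive integer $h$. Initially $h$ is the length $\ell$ of the cycle through 1, and it never increases.

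A seed joins $Q$ to an action $v\notin Q$. There are two cases.

- If the cycle of $v$ does not meet $Q$, then the number of cycles meeting $Q$ increases. This happens at most $c-1$ times.
- Otherwise $v\in\pi^t(Q)$ for some $t\notin h\mathbb Z$. The new component contains $\pi^t(1)$, so the next value of $h$ is a proper divisor of the old one. This happens at most $\log_2\ell$ times.

Hence $d\le c-1+\log_2\ell$.

If $\pi(v)\ne v$, then $M_{\pi(v),v}>M_{vv}=0$, so skew symmetry excludes 2-cycles. If $\pi(v)=v$, then $M_{iv}<0$ for all $i\ne v$, so there is at most one fixed point. It follows that $c-1\le(n-\ell+2)/3$. Since $\log_2\ell\le\ell/3+1$, we get $d\le d^*$.

*The subspace.* Let $V$ consist of the zero-diagonal matrices $X$ for which $X_g=\nu_gM_g$ on every tree edge, with $\nu_g$ depending only on the color of $g$. Row differences along a spanning tree can be prescribed freely. They determine a unique zero-diagonal matrix through
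$$X_{iv}=(X_i-X_v)e_v.\tag{4}$$
So $\dim V=d$.

Given $N\in K$, choose $X\in V$ by assigning to each color the value $\lambda_f(N)$ of its seed $f$. Every tree edge descends from its seed through fewer than $n$ sweeps. Lemma 3.3 gives
$$\|N_g-X_g\|\le B^8\xi+2nB^{14}\xi\le B^{15}\xi.$$
Summing along tree paths and applying (4) to $N-X$ gives $\|N-X\|\le B^{16}\xi$. □

#### 6.2.4 Proof of Lemma 3.5

*Proof.* Let $R'\subseteq\Delta$ be convex, and let $i$ and $j$ be best responses under $M$ to $p\in R'$ and $q\in R'$, respectively. We first show that
$$|X_ip-X_jq|\le n|X|_{M,R'}+\|X\|\,\|p-q\|_1.\tag{5}$$
The best-response regions cover $[p,q]$ by closed intervals. So there are distinct actions $i=i_0,\dots,i_r=j$ and points $q_1,\dots,q_r$, in order along the segment, such that $i_{s-1}$ and $i_s$ are both best responses to $q_s$. With $q_0=p$ and $q_{r+1}=q$,
$$X_ip-X_jq=\sum_{s=1}^r(X_{i_{s-1}}-X_{i_s})q_s+\sum_{s=0}^rX_{i_s}(q_s-q_{s+1}).$$
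This proves (5).

Subtracting a multiple of $M$ from $X$ changes neither seminorm in the lemma. We may therefore assume $\|X\|\le\kappa|X|_M$.

Let $i$ and $j$ both be best responses to $p\in\Delta$. Put $\beta=4\mu/\gamma$, and for $h\in\{i,j\}$ define
$$p^h=\mu x+(1-\mu)\big((1-\beta)p+\beta e_{\sigma(h)}\big)\in R.$$
By concavity, $\operatorname{mar}_M(h,p^h)\ge-2\mu+(1-\mu)\beta\gamma\ge0$. Also $\|p^h-p\|_1\le10\mu/\gamma$ and $\|p^i-p^j\|_1\le8\mu/\gamma$. Applying (5) to $p^i$ and $p^j$ gives
$$|(X_i-X_j)p|\le n|X|_{M,R}+\frac{28\mu}{\gamma}\|X\|\le n|X|_{M,R}+\frac12|X|_M.$$
Taking the supremum over $(p,i,j)$ completes the proof. □

#### 6.2.5 Proof of Lemma 3.6

*Proof.* Let $a_i=\mu x+(1-\mu)e_{\sigma(i)}\in R$. Action $i$ has margin at least $\gamma/2$ at $a_i$ under every matrix in $\mathcal G$.

For the upper bound, suppose $D=D_R(N,N')>0$ is attained at $(p,i,j)$. By concavity, $\operatorname{mar}_{N'}(j,\cdot)\ge D$ on $[p,a_j]$. The function $\operatorname{mar}_N(j,\cdot)$ changes sign on this segment. At a zero $q$, both $j$ and some $h\ne j$ are best responses under $N$, while $(N'_j-N'_h)q\ge D$.

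For the lower bound, let $v=|N'|_{N,R}\le2$. By compactness there are $p\in R$ and distinct best responses $i,j$ to $p$ under $N$ with $(N'_j-N'_i)p=v$. At $p'=(1-v/4)p+(v/4)a_i$ we have
$$\operatorname{mar}_N(i,p')\ge\gamma v/8,\qquad(N'_j-N'_i)p'\ge0.$$
So some $j'\ne i$ is a best response to $p'$ under $N'$. Move a fraction $\gamma v/64$ of the way from $p'$ to $a_{j'}$. At the new point, $i$ has margin at least $\gamma v/16$ under $N$, and $j'$ has margin at least $\gamma^2v/128$ under $N'$. □

#### 6.2.6 Proof of Lemma 3.7

*Proof.* Consider one execution of step 2, and put $\Gamma=128/\gamma^2$. Every member of $K$ is a combination of spanner elements whose coefficients have total absolute value at most $n^2$.

For spanner elements $S,S'$, Lemma 3.6 gives $|S'|_{S,R}\le\Gamma D$. Since $M\in K$, it follows that $|M|_{S,R}\le n^2\Gamma D$. Using both sides of Lemma 3.6 and the symmetry of $D_R$,
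$$|S|_{M,R}\le\Gamma D_R(M,S)\le\Gamma|M|_{S,R}\le n^2\Gamma^2D.$$
Expanding in the spanner once more and applying Lemma 3.5, we obtain
$$|N|_M\le2n^5\Gamma^2D\le B^5D\quad\text{for all }N\in K.\tag{6}$$

*Correctness.* If $D\le\varepsilon$, then (6) and Assumption 2.2 give $\|N-\lambda M\|\le\delta/B$ for some $\lambda$. Both $N$ and $M$ lie in $\mathcal G$, and $2\delta/B<\gamma$, so $\lambda>0$. Hence $\big|\|N\|-\lambda\big|\le\delta/B$. Since $\|N\|\ge\gamma/2$, the output has error at most $4\delta/(\gamma B)\le\delta$.

*Number of probes.* We use a determinant argument in the spirit of eluder-dimension bounds [8]. In probe $t$, let $D_t>\varepsilon$ be the value of $D$, and let $N^t$ and $i$ be the matrix and action selected in step 4. The first reply differs from $i$ and the last equals $i$. Let $q$ be a belief in between at which the reply changes from some $h\ne i$ to $i$. Define the linear functional $\varphi_t(X)=(X_i-X_h)q$. Then:

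- $\varphi_t(N^t)\ge D_t-2\xi\ge D_t/2$. Indeed, $q$ is within $\xi$ of $[p,e_{\sigma(i)}]$, on which $\operatorname{mar}_{N^t}(i,\cdot)\ge D_t$.
- $|\varphi_s(N^t)|\le2\xi$ for $s<t$, by (1).
- $|\varphi_s(N^t)|\le n|N^t|_M+2\xi\le B^6D_t$ for all $s,t$. This follows from (5) with $R'=\Delta$, applied to the two beliefs at the change, and from (6).

Suppose at least $r$ probes occur, where $d<r\le2n$. Define an $r\times r$ triangular matrix by $G_{st}=2\varphi_s(N^t)/D_t$ for $s\ge t$ and $G_{st}=0$ otherwise. Then $\det G\ge1$, and all singular values of $G$ are at most $2rB^6\le B^7$.

Choose $X^t\in V$ within $B^{16}\xi$ of $N^t$. The matrix with entries $2\varphi_s(X^t)/D_t$ has rank at most $d$. It differs from $G$ entrywise by at most $(4B^{16}+4)\xi/\varepsilon$. Hence all but $d$ singular values of $G$ are at most $B^{17-L}\le B^{-L/2}$. Therefore
$$1\le\det G\le B^{7d-(r-d)L/2},$$
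which gives $r\le d(1+14/L)$. This bound is less than $2n$, so the number of probes cannot reach $2n$, and the bound applies to their total number. □

#### 6.2.7 Proof of Theorems 3.8 and 3.9

*Proof.* Work on the event of Lemma 3.4. After the first $H=\lceil B^{L+7}\kappa/\delta\rceil$ rounds, the algorithm makes $n$ pushes, traces fewer than $4n$ routes, and makes $r\le d(1+14/L)<2n$ probes. Its output is correct by Lemma 3.7.

With full history, Lemma 3.2 bounds the number of rounds by
$$(2/\gamma)^{O(n)}B^{L}\kappa^{r+1}/\delta.$$
For $L=34+\lceil n/\log n\rceil$, we have $B^L=(2/\gamma)^{O(n)}$ and $r\le d+14\log n$. For $L=14n$, we have $B^L=(n/\gamma)^{O(n)}$ and $14d/L<1$, so $r\le d$.

Under recency bias with $L=34$, the hypothesis gives $H\le W$. Each of the $O(n)$ moves takes $O(W)$ rounds. □

### 6.3 Proofs from Section 4

#### 6.3.1 Proof of Lemma 4.1

*Proof.* Write $M=M^\lambda$ and $w_i=P_i-\theta\mathbf 1^\top$. For $i\ne0$ and $p\in\Delta$,
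$$M_i-M_0=\lambda(i)w_i,\qquad w_ip=p_{\sigma(i)}-p_{\pi(i)}-\theta.\tag{7}$$
Note that $2/5\le\theta<1/2$. Against $e_0$, action $0$ has margin at least $\theta/2\ge1/5$. Against $e_v$ with $v\neq0$, action $\pi(v)$ has margin at least $(1-\theta)/2\ge1/4$.

Now let $X$ be skew-symmetric with $|X|_M\le1$. Fix $i\ne0$ and consider the beliefs
$$\theta e_{\sigma(i)}+(1-\theta)e_0,\qquad(\theta+\tfrac14)e_{\sigma(i)}+\tfrac14e_{\pi(i)}+(\tfrac12-\theta)e_0,$$
$$\theta e_{\sigma(i)}+\tfrac14e_v+(\tfrac34-\theta)e_0\quad\text{for }v\notin\{0,\sigma(i),\pi(i)\}.$$
By (7), both $0$ and $i$ are best responses to each of them.

Choose $\nu_i$ so that $E_i=X_i-X_0-\nu_iw_i$ has equal entries at $0$ and $\sigma(i)$. Then $|E_ip|\le1$ at all these beliefs. The first belief bounds the two equal entries by 1, and the others give $\|E_i\|\le7$.

For $i,j$ in different blocks, choose $a_i,a_j>0$ with $a_i+a_j=2\eta$ and $\lambda(i)a_i=\lambda(j)a_j$. This common value is at least $\eta/2$. Both $i$ and $j$ are best responses to $(\theta+a_i)e_{\sigma(i)}+(\theta+a_j)e_{\sigma(j)}$. Hence $|\nu_ia_i-\nu_ja_j|\le15$, and
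$$\left|\frac{\nu_i}{\lambda(i)}-\frac{\nu_j}{\lambda(j)}\right|\le\frac{30}{\eta}.$$
Comparing through another block when necessary, all these ratios are within $60/\eta$ of $\nu=\nu_1/\lambda(1)$.

For $Y=X-\nu M$ we obtain $\|Y_i-Y_0\|\le7+90/\eta\le100/\eta$. By (4), $\|Y\|\le200/\eta=\kappa$. Assumption 2.2 follows by homogeneity. □

#### 6.3.2 Proof of Theorem 4.2

*Proof.* Call a block *active* at $p$ if it contains an action $i$ with $w_ip>0$. An active block contains an action of weight above $\theta\ge2/5$, so at most two blocks are active. If at most one is active, the reply does not depend on the stakes, by (7). If two are active, we call the round a *contest* between them. The reply then depends on the stakes only through the ratio of those two.

*Cost of contests.* Suppose contests between different pairs occur after $t$ and $t'>t$ rounds. Some action has weight above $\theta$ in the first and below $1-2\theta=2\eta$ in the second. If nothing has been forgotten by time $t'$, then
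$$t'>\frac{\theta t}{2\eta}\ge\frac{\kappa}{1000}\,t.\tag{8}$$
If the window is already full at time $t$, then
$$t'-t>(\theta-2\eta)W\ge W/5.\tag{9}$$

*A prior for small $\delta$.* Assume $\delta\le1/(25n^2)$ and put $\ell=100m\delta$, so that $m\ell<1/2$. For $b\ge2$, let $\lambda_b=e^{-U_b}$, where the $U_b$ are independent and uniform on $((b-2)\ell,(b-1)\ell)$. The stakes strictly decrease with $b$, and all exceed both $0.6$ and $1-m\ell$.

Call a contest *late* if the opponent remembers at least
$$t_0=\frac1{2\eta m\ell}=\frac{\kappa}{40000m^2\delta}\ge\frac{\kappa}{5000n^2\delta}$$
actions. Suppose instead that a contest occurs with only $t<t_0$ actions remembered. The scores $t\max_iw_ip$ of the two active blocks are positive, sum to at most $2\eta t$, and differ by an integer. Multiplication by a stake lowers a score by less than 1. So the larger score wins, and equal scores favor the earlier block. Thus only late contests can depend on $U$.

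*The late contests must connect the blocks.* Fix the player's random choices. Form a graph on the blocks whose edges are the late contests. This graph is determined by the transcript.

Let $E$ be the set of $U$ for which the player stops within $T$ rounds with a correct output and a disconnected graph. For $U\in E$, let $C(U)$ be the set of blocks outside the component of block 1. Consider the four points
$$U+5\delta j\,\mathbf 1_{C(U)},\qquad j=0,1,2,3.$$
Let $E'\subseteq E$ be the set on which all four lie in the box defining the prior. Then $\Pr(E\setminus E')\le15m\delta/\ell=0.15$.

For $U\in E'$, each shift preserves the ratio of stakes in every late contest. By induction on the rounds, it preserves the transcript, and hence $C(U)$ and the output. Each of the four maps is therefore an injective piecewise translation of $E'$, and preserves measure.

Their images are disjoint. Otherwise two points of $E'$ would give the same output while differing in some stake by at least $0.6\cdot5\delta>2\delta$. That is impossible, because each stake is an entry of $M^\lambda$. Hence
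$$\Pr(E)\le1/4+0.15<1/2.$$
Averaging over the player's random choices, some run of at most $T$ rounds has a connected graph. In that run, at least $m-1$ different pairs have late contests.

*Part 1.* By (8), $T\ge t_0(\kappa/1000)^{m-2}$. The claim follows from $m\ge n/3-1$.

*Part 3.* A late contest exists, so $W\ge t_0$. Choose one late contest for each of $m-1$ pairs. By (8), at most $1+\log_2(W/t_0)$ of them occur by time $W$. Applying (9) to the rest gives
$$T\ge\big(m-2-\log_2(W/t_0)\big)W/5.$$
If $W\le2^{n/6}\kappa/\delta$, then $\log_2(W/t_0)\le n/6+O(\log n)$, and the claim follows.

*Part 2.* Draw $\lambda_2,\dots,\lambda_m$ independently and uniformly from $\{1/2,1\}$, fix the player's random choices, and form the graph of all contests. If it has at most $(m-3)/2$ edges, then at least two blocks other than block 1 are isolated. Changing their stakes does not change the transcript. Since $\delta<1/4$, the output is correct for at most one of the four choices.

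Success with so few edges therefore has probability at most $1/4$. So some run of at most $T$ rounds has contests between at least $(m-2)/2$ different pairs. By (8),
$$T\ge(\kappa/1000)^{m/2-2}\ge(\kappa/1000)^{n/6-3}.\qquad\square$$
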